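# A short proof of the regret bound of a risk-aware batch bandit strategy for crop management

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifying the best crop management practice with field trials is costly, because farmers bear the losses of every poor recommendation. Gautron et al. (2022) bounded these losses for BCB, a batch bandit algorithm that compares practices by their Conditional Value-at-Risk (CVaR). The hardest part of their analysis, which shows that the best practice recovers from unlucky results, was imported from earlier work. Our objective was to give a short, self-contained proof of their theorem. We represent both the rewards and the random weights of the algorithm by sorted uniform samples. The recovery estimate then follows from counting histograms and from one application of the Brunn–Minkowski inequality, and it does not depend on the reward distribution. We obtain the theorem with its optimal leading constant for all bounded reward distributions, and we clarify how its constants depend on the batch size.

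## 1 Introduction

Farmers who test fertilizer practices over successive seasons face a sequential decision problem under uncertainty. They are concerned with bad years more than with average ones, and the results of a season all arrive together at harvest. Gautron et al. (2022) modelled this situation as a risk-aware batch bandit problem. Their strategy, BCB, re-weights the past rewards of each practice at random and recommends the practice with the highest resulting CVaR. It is the batch version of B-CVTS (Baudry et al., 2021), which extends the non-parametric Thompson sampling of Riou and Honda (2020).

The main difficulty in analysing such strategies is that, after a few poor results, the best practice may be ignored for a long time. Gautron et al. (2022) refer to Baudry et al. (2021) for this step. That analysis combines a quantization of the rewards, two different lower bounds on Dirichlet boundary crossing probabilities, and regularity properties of a Kullback–Leibler (KL) projection.

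Later work has addressed related settings. For the mean criterion, Baudry et al. (2023) obtained a simpler analysis by modifying the algorithm, and Vashishtha and Maillard (2026) used exponential tilting to obtain a bound with a non-optimal leading constant. Chang (2026) considered general risk measures, with sequential feedback and rewards of bounded density (see Section 4.1).

The objective of this paper is to prove the regret theorem of Gautron et al. (2022, Theorem 1, Supplementary Section D), for the unmodified algorithm, from textbook facts only. The new part is the treatment of the best practice, which involves no KL divergence and no case distinction on the observed rewards.

## 2 Methods

### 2.1 The batch identification problem

We consider $K$ practices, called arms, with reward distributions $F_1,\dots,F_K$ in the family $\mathcal F$ of all distributions on a known interval $[0,B]$. Variants of this family are covered in Supplementary Section B. We identify a distribution with its cumulative distribution function. The successive rewards $X_{k,1},X_{k,2},\dots$ of arm $k$ have distribution $F_k$, and all rewards are independent.

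At season $t\le T$, a number $n_t\le F$ of farmers volunteer. This number may depend on past seasons. Farmer $f$ is assigned an arm $a_{t,f}$, and the rewards are revealed at the end of the season. We denote by $N_k(t)$ the number of selections of arm $k$ in the first $t$ seasons.

**Bandit based identification strategy.** Suppose that arm $k$ has produced $n$ rewards before the season. Its *score* is the CVaR of the distribution that puts Dirichlet$(1,\dots,1)$ weights on the $n+1$ points $X_{k,1},\dots,X_{k,n},B$. BCB draws fresh independent weights for each farmer and each arm, and selects an arm with the highest score, breaking ties uniformly at random. It then permutes the recommendations among the farmers for fairness. This leaves every $N_k(t)$ unchanged, so we ignore it.

### 2.2 Measures of performance

Fix a level $\alpha\in(0,1]$. The CVaR of $G\in\mathcal F$ is (Rockafellar and Uryasev, 2000)

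$$
\mathrm{CVaR}_\alpha(G)=\max_{0\le x\le B}\Big\{x-\frac1\alpha\int_0^xG(z)\,dz\Big\}.
$$

The proof uses the following immediate consequence, which expresses both monotonicity and continuity:

$$
\mathrm{CVaR}_\alpha(G)\ \ge\ \mathrm{CVaR}_\alpha(H)-\frac1\alpha\int_0^B\big(G(z)-H(z)\big)_+\,dz. \tag{1}
$$

Let $c_k=\mathrm{CVaR}_\alpha(F_k)$, assume $c_1=\max_kc_k$, and set $\Delta_k=c_1-c_k$. The cumulated regret is $\mathcal R_T^\alpha=\sum_k\Delta_k\,\mathbb E[N_k(T)]$. For a sub-optimal arm $k$, we define

$$
\mathcal K_k=\inf\{\mathrm{KL}(F_k,G):\ G\in\mathcal F,\ \mathrm{CVaR}_\alpha(G)\ge c_1\}.
$$

This quantity is positive, by (1) and Pinsker's inequality.

### 2.3 Classical tools

We use the following standard facts.

- **Dirichlet weights.** The $n+1$ spacings of $n$ independent uniform points of $[0,1]$ are Dirichlet$(1,\dots,1)$. Summing groups of coordinates of a Dirichlet vector gives a Dirichlet vector with the summed parameters.
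- **DKW inequality** (Massart, 1990). The empirical distribution $\widehat G_n$ of $n$ independent draws from $G$ satisfies $\mathbb P(\|\widehat G_n-G\|_\infty>x)\le2e^{-2nx^2}$.
- **Compactness.** The distance $\|G-H\|_1=\int_0^B|G-H|$ metrizes weak convergence on $\mathcal F$ and makes $\mathcal F$ compact. KL is jointly lower semicontinuous for this topology (Posner, 1975).
- **Brunn–Minkowski inequality** (see Gardner, 2002). For bounded convex sets $Q,Q'\subset\mathbb R^n$ and $0<\delta<1$,
$$\mathrm{vol}\big((1-\delta)Q+\delta Q'\big)\ge\mathrm{vol}(Q)^{1-\delta}\,\mathrm{vol}(Q')^{\delta}.$$

## 3 Results

### 3.1 Regret bound

**Theorem 1 (CVaR regret of BCB).** *Let $(F_1,\dots,F_K)\in\mathcal F^K$ and $0<\epsilon<\min_{k:\Delta_k>0}\mathcal K_k$. There is a constant $D$, independent of $T$ and $F$, such that every sub-optimal arm $k$ satisfies*

$$
\mathbb E[N_k(T)]\le\frac{\log(TF)}{\mathcal K_k-\epsilon/2}+DF. \tag{2}
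$$

*Consequently, there is an $\epsilon_1>0$ such that, for all $T\ge1$,*

$$
\mathcal R_T^\alpha\le\sum_{k:\Delta_k>0}\Delta_k\left(m_T^k+F+2F\,\frac{e^{-2m_T^k\epsilon_1^2}}{1-e^{-2\epsilon_1^2}}\right),
\qquad m_T^k=\frac{\log T+\log F}{\mathcal K_k-\epsilon}. \tag{3}
$$

Inequality (3) is the bound of Gautron et al. (2022), with their additional constant $C^\alpha_{1,\epsilon_2}$ equal to zero. Their statement prints $\epsilon_1^1$ in the denominator, where their proof has $\epsilon_1^2$.

As in their statement, $\epsilon_1$ is chosen once $F$ is given. Supplementary Section A shows that their bound is false if all its constants must be independent of $F$. It also shows that such constants exist if the term $F$ is replaced by $2F$. Neither fact is needed for Theorem 1.

### 3.2 Theoretical analysis

*Proof of Theorem 1.* Fix a sub-optimal arm $k$.

If $c_1=B$, then $\mathcal K_k=\infty$ and arm 1 always scores $B$. Arm $k$ is never selected again once it has shown a reward below $B$. The number of its rewards up to the first such one is geometric, so $\mathbb E[N_k(T)]$ is at most $F$ plus a constant, and (2) holds.

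Assume now that $c_1<B$. Mixing $F_k$ with a large mass at $B$ shows that $\mathcal K_k$ is finite. Set

$$
\kappa=\mathcal K_k-\epsilon/2,\qquad \kappa'=\mathcal K_k-\epsilon/4,\qquad m=\log(TF)/\kappa .
$$

There is an $\eta>0$ such that, for all $P,G\in\mathcal F$,

$$
\|P-F_k\|_1\le3\eta\ \text{ and }\ \mathrm{CVaR}_\alpha(G)\ge c_1-\eta\quad\Longrightarrow\quad\mathrm{KL}(P,G)\ge\kappa'. \tag{4}
$$

Otherwise, letting $\eta\to0$ and extracting a convergent subsequence would give a $G$ with $\mathrm{CVaR}_\alpha(G)\ge c_1$ and $\mathrm{KL}(F_k,G)\le\kappa'<\mathcal K_k$.

Call a score *high* if it is at least $c_1-\eta$, and *low* otherwise. Let $p_n$ be the probability that arm 1 has a high score, given its first $n$ rewards. Let $q_n$ be the same quantity for arm $k$.

Arm $k$ is selected at most $m+F$ times during the seasons with $N_k(t-1)<m$. In a later season, with $n=N_k(t-1)\ge m$, either $q_n>e^{-\kappa n}$ or $q_n\le1/(TF)$. Moreover, if the selected arm has a low score, then all scores are low. Therefore

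$$
\mathbb E[N_k(T)]\le m+F+A_1+A_2+A_3, \tag{5}
$$

where, with sums over $t\le T$ and $f\le n_t$,

$$
\begin{aligned}
A_1&=\mathbb E\sum_{t,f}\mathbb 1\big(a_{t,f}=k,\ q_{N_k(t-1)}>e^{-\kappa N_k(t-1)}\big),\\
A_2&=\mathbb E\sum_{t,f}\mathbb 1\big(q_{N_k(t-1)}\le 1/(TF),\ \text{arm $k$ has a high score at }(t,f)\big),\\
A_3&=\mathbb E\sum_{t,f}\mathbb 1\big(\text{all scores are low at }(t,f)\big).
\end{aligned}
$$

For each arm $j$ and each $n$, there is at most one season in which $N_j(t-1)=n$ and arm $j$ is selected. Hence, for any non-negative, possibly random, sequence $(g_n)$,

$$
\sum_{t,f}\mathbb 1(a_{t,f}=j)\,g_{N_j(t-1)}\le F\sum_{n\ge0}g_n. \tag{6}
$$

**Upper bounding $A_1$.** Fix an integer $L\ge B/\eta$, and let $n\ge\max(L,BL/\eta)$. Round the points $X_{k,1},\dots,X_{k,n},B$ upwards to the grid $\{B/L,2B/L,\dots,B\}$. By (1), this can only increase the score.

Suppose that $d\le L$ grid sites are occupied, by $b_1+1,\dots,b_d+1$ points. Put $s=\sum_jb_j=n+1-d$, and let $P$ give mass $P_j=b_j/s$ to the $j$-th site. The total weights $w=(w_1,\dots,w_d)$ of the sites have the Dirichlet density

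$$
\frac{n!}{\prod_jb_j!}\prod_jw_j^{b_j}
=\frac{n!}{s!}\Big[\frac{s!}{\prod_jb_j!}\prod_jP_j^{b_j}\Big]e^{-s\,\mathrm{KL}(P,w)}
\le n^Le^{-(n-L)\mathrm{KL}(P,w)},
$$

because the bracket is a multinomial probability. The density is in the variables $(w_1,\dots,w_{d-1})$, whose domain has volume at most 1.

The distribution $P$ arises from the empirical distribution $\widehat F_{k,n}$ by rounding and deleting $d-1$ rewards. Thus $\|P-\widehat F_{k,n}\|_1\le\eta+BL/n\le2\eta$. If $\|\widehat F_{k,n}-F_k\|_\infty\le\eta/B$, then (4) applies to every $w$ that gives a high score, and

$$
q_n\le n^Le^{-(n-L)\kappa'}.
$$

The right-hand side is at most $e^{-\kappa n}$ for all large $n$. For those $n$, the DKW inequality gives

$$
\mathbb P(q_n>e^{-\kappa n})\le2e^{-2n\eta^2/B^2}. \tag{7}
$$

So $S=\sum_{n\ge0}\mathbb P(q_n>e^{-\kappa n})$ is finite, and $A_1\le FS$ by (6).

**Upper bounding $A_2$.** There are at most $TF$ terms, and each has conditional expectation at most $1/(TF)$ given the past. Hence $A_2\le1$.

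**Upper bounding $A_3$.** Set $r_n=(1-p_n)/p_n$, and note that $r_0=0$. Fix an integer $M\ge\max(2,\,2B/(\alpha\eta))$ and put $\delta=1/M$. We claim that, for all $n\ge1$,

$$
\mathbb E[r_n]\le2(n+1)^Me^{-2n\delta^3}. \tag{8}
$$

Let $\lambda$ be the uniform probability measure on the convex set $\Sigma=\{v\in\mathbb R^n:0\le v_1\le\dots\le v_n\le1\}$. Let $U$ and $V$ be independent with law $\lambda$, so that each is a sorted uniform sample. We realize the sorted rewards of arm 1 as the quantiles $F_1^{-1}(U_i)$. We realize the weights as the spacings of $V$, with the last spacing placed on $B$.

Let $G$ be the resulting re-weighted distribution. For $x\in[0,B)$, the number of rewards at most $x$ is $j=\#\{i:U_i\le F_1(x)\}$. With the convention $U_0=V_0=0$, we then have $G(x)=V_j$ and $U_j\le F_1(x)$. So if $V_i\le U_i+2\delta$ for all $i$, then $G\le F_1+2\delta$, and the score is high by (1). This proves

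$$
p_n\ge\pi(U),\qquad\text{where }\ \pi(u)=\lambda\{v\in\Sigma:\ v_i\le u_i+2\delta\text{ for all }i\}.
$$

Cut $[0,1]$ into $M$ intervals of length $\delta$. Partition $\Sigma$ into convex cells according to which interval contains each coordinate. Since the coordinates are sorted, a cell is determined by its histogram, so there are at most $(n+1)^M$ cells.

Let $u$ belong to the cell $Q$. For $v\in Q$ and $v'\in\Sigma$, the point $(1-\delta)v+\delta v'$ lies in $\Sigma$, and its $i$-th coordinate is at most $v_i+\delta\le u_i+2\delta$. By the Brunn–Minkowski inequality,

$$
\pi(u)\ge\lambda\big((1-\delta)Q+\delta\Sigma\big)\ge\lambda(Q)^{1-\delta}.
$$

Consequently,

$$
\mathbb E\big[\pi(U)^{-1/(1-\delta)}\big]\le\sum_Q\frac{\lambda(Q)}{\lambda(Q)}\le(n+1)^M. \tag{9}
$$

On the other hand, $V_i>U_i+2\delta$ forces $U_i$ or $V_i$ to differ from $i/n$ by more than $\delta$. The DKW inequality thus gives $\mathbb E[1-\pi(U)]\le4e^{-2n\delta^2}$. By Hölder's inequality and $(1-\pi)^{1/\delta}\le1-\pi$,

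$$
\mathbb E[r_n]\le\mathbb E\Big[\frac{1-\pi(U)}{\pi(U)}\Big]\le\big(4e^{-2n\delta^2}\big)^{\delta}\,(n+1)^{M(1-\delta)}.
$$

This proves (8). In particular, $R=\sum_{n\ge0}\mathbb E[r_n]$ is finite.

We conclude with the comparison of Agrawal and Goyal (2013). Condition on the past at season $t$ and write $n=N_1(t-1)$. Let $h$ be the probability that all arms other than arm 1 have low scores for farmer $f$. The scores are conditionally independent, so

$$
\mathbb P(\text{all scores are low}\mid\text{past})=(1-p_n)h=r_n\,p_nh\le r_n\,\mathbb P(a_{t,f}=1\mid\text{past}). \tag{10}
$$

Summing over $(t,f)$ and applying (6) to arm 1 gives $A_3\le FR$. Inequality (5) now yields (2), with $D$ the largest value of $2+R+S$ over the sub-optimal arms.

**From (2) to (3).** The first term of (2) equals $(1-\theta)m_T^k$ for some $\theta\in(0,1]$ independent of $T$ and $F$. Choose $\epsilon_1$ so that $\gamma=2\epsilon_1^2$ satisfies $\gamma\le\theta/(2DF)$ for every sub-optimal arm.

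If $\theta m_T^k\ge DF$, then (2) gives $\mathbb E[N_k(T)]\le m_T^k$. Otherwise $\gamma m_T^k\le1/2$, and

$$
2F\,\frac{e^{-\gamma m_T^k}}{1-e^{-\gamma}}\ge\frac F\gamma\ge DF.
$$

In both cases $\mathbb E[N_k(T)]$ is at most the bracket in (3). $\blacksquare$

## 4 Discussion

### 4.1 Benefits from a distribution-free argument

**What is simplified.** The usual approach to $A_3$ compares two large deviation rates: the rate at which a poor sample occurs, and the rate at which re-weighting that sample produces a high score. Here the sample and the weights have the same law $\lambda$, so the two probabilities cancel in (9) without being computed. The Brunn–Minkowski inequality raises the exponent in (9) above 1, which is what Hölder's inequality requires.

This one computation covers all samples and all sample sizes. It replaces both Dirichlet lower bounds of Baudry et al. (2021) and the analysis built on them. The proof also uses neither their dual formula for $\mathcal K_k$ nor their assumption of continuous rewards.

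**Comparison with Chang (2026).** The main text of that paper bounds the selections of arm $k$ made while the sample of arm 1 is inaccurate by a DKW series alone. Such a series counts each sample size of arm 1 once. However, arm $k$ can be selected many times while that sample size stays fixed, so an estimate of the waiting time is also needed. Inequality (8) provides one.

**What is borrowed.** The decomposition (5) is adapted from Gautron et al. (2022), and (10) is due to Agrawal and Goyal (2013). The bound on $A_1$ condenses known ideas: the Dirichlet density estimate of Riou and Honda (2020), the semicontinuity argument of Chang and Tan (2022), and the aggregation on a grid used by Chang (2026).

Comparing a sample and its weights through uniform order statistics comes from the literature on confidence bounds for a mean (Anderson, 1969; Learned-Miller and Thomas, 2019; Phan et al., 2021). Counting histograms is the classical method of types. We are not aware of an earlier occurrence of (9), or of its use in a regret analysis.

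### 4.2 Limits and possible improvements

We did not optimize the constants. The sum $R$ is large when $\eta$ is small, and $\eta$ comes from a compactness argument. Like the original theorem, the result therefore gives no useful numerical guarantee for a trial of twenty seasons.

Our bound on $A_3$ is proportional to $F$. Gautron et al. (2022) identify the corresponding term with its sequential counterpart and conclude that it is bounded independently of $F$. That identification does not hold, because all the scores of a season are computed from the same sample. In the example of Supplementary Section A, the term is of order $F$. Theorem 1 shows that their stated bound is nevertheless correct.

## 5 Conclusion

We gave a self-contained proof of the regret bound of BCB for arbitrary bounded rewards. Its central step reduces to an inequality between two sorted uniform samples. Since this inequality involves neither the reward distribution nor the CVaR, it may also be useful for other monotone measures of farmers' risk.

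---

# Supplementary Materials

These complements are not used in the proof of Theorem 1.

## A Dependence on the batch size

**The constants cannot all be independent of $F$.** Take $\alpha=B=1$ and $K=2$. Let $F_1$ be uniform on $[0,1]$ and $F_2$ be the point mass at $0.49$. Consider three seasons, with batch sizes $1,F,F$.

Each arm is tried in season 1 with probability $1/2$. The other arm then scores 1 and receives all of season 2. As $F\to\infty$, its score in season 3 converges in probability to its mean.

- If arm 1 is tried first, arm 2 receives $F$ selections in season 2. In season 3, arm 1 scores $1-WZ$, with $W$ and $Z$ independent and uniform. This is below $0.49$ with probability $0.49+0.51\log0.51>0.14$.
- If arm 2 is tried first, its score in season 3 is uniform on $[0.49,1]$. This exceeds $1/2$ with probability $50/51>0.98$.

Hence $\mathbb E[N_2(3)]\ge\frac12(1+0.14+0.98)F=1.06F$ for large $F$. With a fixed $\epsilon_1$, the bracket in (3) is $(1+o(1))F$, even after adding a fixed constant.

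**Proposition 2.** *If the isolated term $F$ in (3) is replaced by $2F$, then $\epsilon_1$ can be chosen independently of both $T$ and $F$.*

*Proof.* We first show that, for some $D'$ independent of $T$ and $F$,

$$
\mathbb E[N_k(T)]\le(1-\theta)m_T^k+2F+D'(1+\log F). \tag{11}
$$

When $c_1=B$, this follows from the beginning of Section 3.2. Otherwise, by (7) and (8), there is a positive integer $\ell=O(1+\log F)$ such that

$$
F\sum_{n\ge\ell}\big(\mathbb P(q_n>e^{-\kappa n})+\mathbb E[r_n]\big)\le1.
$$

Use the threshold $m+\ell$ instead of $m$ in (5). Only sample sizes $n\ge\ell$ then need to be counted in $A_1$, so $A_1+A_2\le2$.

For $A_3$, order the pairs $(t,f)$ lexicographically, and let $J_{t,f}$ be the number of selections of arm 1 strictly before $(t,f)$. We split the pairs into three groups.

- Pairs with $N_1(t-1)\ge\ell$ contribute at most 1, by (10) and (6).
- Pairs with $N_1(t-1)<\ell\le J_{t,f}$ lie in a single season, and contribute at most $F$.
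- Pairs with $J_{t,f}<\ell$ contribute at most $\ell R$. Indeed, (10) remains valid given the earlier draws of the season. At most $\ell$ of these pairs select arm 1, and each carries a factor $r_{N_1(t-1)}\le\sum_nr_n$.

This proves (11). Now choose $\gamma=2\epsilon_1^2\le\theta/(2D')$ for every sub-optimal arm. If $\theta m_T^k\ge D'(1+\log F)$, then $\mathbb E[N_k(T)]\le m_T^k+2F$. Otherwise $\gamma m_T^k\le(1+\log F)/2$, and

$$
2F\,\frac{e^{-\gamma m_T^k}}{1-e^{-\gamma}}\ge\frac{2\sqrt{F/e}}{\gamma}\ge D'(1+\log F),
$$

since $1+\log F\le2\sqrt{F/e}$. $\blacksquare$

## B Alternative families of reward distributions

**Other supports.** Rewards in any bounded interval reduce to our setting by translation. If each arm has its own upper bound $B_k$, with $B_k>c_1$ for the sub-optimal arms so that $\mathcal K_k$ is finite, the proof is unchanged. One uses $B_k$ in $\mathcal K_k$, (4) and $A_1$, and $B_1$ in $A_3$.

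**Continuous distributions.** Baudry et al. (2021) restrict $\mathcal F$ to continuous distributions. For continuous $F_k$ and $c_1<B$, this does not change $\mathcal K_k$, so Theorem 1 also covers that convention.

To see this, let $G$ satisfy $\mathrm{CVaR}_\alpha(G)\ge c_1$ and $\mathrm{KL}(F_k,G)<\infty$, and let $X\sim G$. Replace $X$ by a uniform point of $[X,B]$, always if $X$ is an atom of $G$, and with probability $\rho\in(0,1)$ otherwise. On $[0,B)$, the new distribution function is continuous, and it is strictly smaller than $G$ wherever $G>0$. The CVaR therefore strictly increases, and any atom at $B$ can be spread over a short interval while keeping the CVaR at least $c_1$.

The resulting distribution is continuous, and as a measure it is at least $1-\rho$ times the continuous part of $G$. The divergence from $F_k$ to it is thus at most $\mathrm{KL}(F_k,G)-\log(1-\rho)$. Letting $\rho\to0$ gives the claim.
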